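\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}

\title{\textbf{R\'enyi relative entropies in the quantum central limit theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The R\'enyi relative entropies of order larger than one control the probabilities of rare events, and they are known in closed form for quantum Gaussian states. Gaussian states, in turn, are the limits in the quantum central limit theorem. We ask when that theorem holds in R\'enyi relative entropy. For a zero-mean state of finitely many modes whose Gaussian limit $\sigma$ is faithful, we give necessary and sufficient conditions for the sandwiched R\'enyi relative entropy of every order $\alpha>1$, for the Petz--R\'enyi relative entropy of order two, and for the max-relative entropy. The sandwiched criterion compares the moment generating function of the quadratures with that of the Gaussian state proportional to $\sigma^{(\alpha-1)/\alpha}$. It yields a critical order, below which we find the exact order of decay and above which the relative entropy grows at least linearly. At order two, the thresholds for the Petz quantity, the sandwiched quantity, and homodyne statistics are all different. For the max-relative entropy, the conditions that characterize the classical theorem are not sufficient: coherence between distant regions of phase space is a further obstruction, and we prove that it is the only one.
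\end{abstract}

\maketitle

\section{Introduction}

The R\'enyi relative entropy \cite{R61} of two probability densities is $D_\alpha(p\Vert q)=\frac{1}{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$. For $\alpha>1$ it bounds the probability of every event $S$, however rare, by
\begin{equation}
p(S)\le\left[e^{D_\alpha(p\Vert q)}q(S)\right]^{\gamma},\qquad \gamma\equiv\frac{\alpha-1}{\alpha}.
\end{equation}
Its two most widely used quantum extensions are the Petz--R\'enyi relative entropy \cite{P86} $D_\alpha=\frac1{\alpha-1}\ln Q_\alpha$ and the sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14} $\widetilde D_\alpha=\frac1{\alpha-1}\ln\widetilde Q_\alpha$, where
\begin{equation}
Q_\alpha(\rho\Vert\sigma)=\Tr\{\rho^\alpha\sigma^{1-\alpha}\},\qquad
\widetilde Q_\alpha(\rho\Vert\sigma)=\Tr\{(\sigma^{-\gamma/2}\rho\,\sigma^{-\gamma/2})^\alpha\}.
\end{equation}
The sandwiched quantity of infinite order is the max-relative entropy \cite{D09} $D_{\max}(\rho\Vert\sigma)=\inf\{\lambda:\rho\le e^\lambda\sigma\}$. Seshadreesan, Lami, and Wilde \cite{SLW18} evaluated all three for bosonic Gaussian states. Their formula for $\widetilde D_\alpha$ assumes that $V_\rho<V_{\sigma(\gamma)}$, where $V_\rho$ and $V_{\sigma(\gamma)}$ are the covariance matrices of $\rho$ and of $\sigma(\gamma)\equiv\sigma^\gamma/\Tr\{\sigma^\gamma\}$.

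Gaussian states also occur as limits. Mix $n$ copies of a zero-mean state $\rho$ on a balanced network of beam splitters, and let $\rho_n$ be the state of the symmetric output port. The central limit theorem of Cushen and Hudson \cite{CH71} says that $\rho_n$ converges to the Gaussian state $\sigma$ with the same first and second moments as $\rho$. The question of this paper is for which $\rho$ the convergence holds in R\'enyi relative entropy of order $\alpha>1$. We find that the matrix $V_{\sigma(\gamma)}$ gives the exact threshold, for arbitrary non-Gaussian $\rho$.

Earlier quantum results concern weaker measures. Becker, Datta, Lami, and Rouz\'e \cite{BDLR21} obtained rates of convergence, and Beigi and Mehrabi \cite{BM23} and Beigi, Goodarzi, and Mehrabi \cite{BGM24} found the optimal rates in trace distance and relative entropy. A version for channels appears in Ref.~\onlinecite{MLW26}. We know of no earlier treatment of orders $\alpha>1$.

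The classical problem has been solved, and its solution is our model. For a zero-mean random vector $X$ with identity covariance, Bobkov, Chistyakov, and G\"otze \cite{BCG19} proved that the normalized sums converge to the normal law in $D_\alpha$ if and only if the relative entropy is finite for some $n$ and
\begin{equation}
\Ex\, e^{t^TX}<e^{|t|^2/2\gamma}\qquad\text{for all }t\ne0. \label{eq:BCG}
\end{equation}
Bobkov and G\"otze \cite{BG24a,BG24b} settled the case $\alpha=\infty$, and Fu and Li \cite{FL26} treated lattice variables.

To describe our results, let $L(t)=\Tr\{\rho\, e^{t^T\hat x}\}$ be the moment generating function of the quadratures, and suppose that $\sigma$ is faithful.
\begin{enumerate}
\item Theorem~\ref{thm:petz} characterizes convergence in the Petz--R\'enyi relative entropy of order two, in terms of $L$ at complex arguments.

\item Theorem~\ref{thm:sand} shows, for $\alpha\in(1,\infty)$, that $\widetilde D_\alpha(\rho_n\Vert\sigma)\to0$ if and only if
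\begin{equation}
L(t)<\exp\left[t^TV_{\sigma(\gamma)}t/4\right]\qquad\text{for all }t\ne0 \label{eq:main}
\end{equation}
and some power of the ratio of the left side to the right side is integrable. If the two sides touch at finitely many nondegenerate points, then $\widetilde Q_\alpha(\rho_n\Vert\sigma)$ tends instead to a finite sum of Gaussian quasi-entropies.

\item Theorem~\ref{thm:rate} shows that when $\widetilde D_\alpha(\rho_n\Vert\sigma)\to0$ for finite $\alpha$ and non-Gaussian $\rho$, the decay is exactly of order $n^{2-\ell}$. Here $\ell\ge3$ is the order of the first nonzero higher cumulant.

\item Theorem~\ref{thm:max} characterizes convergence in max-relative entropy. One of its conditions has no counterpart in the classical theorem, and Proposition~\ref{prop:counter} shows that it cannot be dropped.
\end{enumerate}
The direct translation of \eqref{eq:BCG} would have $V_\sigma/\gamma$ in \eqref{eq:main}. Since $V_{\sigma(\gamma)}<V_\sigma/\gamma$, the quantum inequality is strictly more demanding. On the other hand, no analogue of the classical requirement of a density is needed.

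Our main tool is an integral kernel for $\sigma^{-\gamma/2}\rho\,\sigma^{-\gamma/2}$, in terms of which the map $\rho\mapsto\rho_n$ is a rescaled pointwise $n$th power. It is built from standard ingredients: the Berezin--Lieb inequality \cite{B72,L73}, Werner's quantum harmonic analysis \cite{W84}, and kernel estimates of the kind used in time-frequency analysis \cite{G01}. The idea of integrating powers of a normalized Laplace transform comes from Ref.~\onlinecite{BCG19}, and that of examining its Hessian near its maxima from Refs.~\onlinecite{BG24a,BG24b}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:comp} constructs the kernel. Sections~\ref{sec:petz}, \ref{sec:sand}, and \ref{sec:max} treat the three relative entropies in turn. Section~\ref{sec:apps} applies the criteria to concrete states, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries on Gaussian states and the central limit theorem}
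\label{sec:prelim}

We use the conventions of Ref.~\onlinecite{SLW18}; see Ref.~\onlinecite{S17} for background. There are $m$ modes, with quadratures $\hat x=(\hat q_1,\dots,\hat q_m,\hat p_1,\dots,\hat p_m)$ satisfying $[\hat x_j,\hat x_k]=i\Omega_{jk}$. We write $z=t+i\xi\in\Cx^{2m}$ with $t,\xi$ real, and we set $E(z)=e^{z^T\hat x}$. These operators preserve the span of the coherent states, on which
\begin{equation}
E(z)E(w)=e^{iz^T\Omega w/2}E(z+w). \label{eq:BCH}
\end{equation}
By the quantum Plancherel theorem \cite{W84}, the map $X\mapsto\Tr\{E(i\xi)X\}$ extends to a unitary from the Hilbert--Schmidt operators onto $L^2(\R^{2m},d\xi/(2\pi)^m)$. Schatten norms are denoted by $\Vert\cdot\Vert_p$ and the operator norm by $\Vert\cdot\Vert$. The letters $c,C$ stand for positive constants independent of $n$.

Throughout, $\rho$ is a zero-mean state with covariance matrix $V_{jk}=\langle\{\hat x_j,\hat x_k\}\rangle_\rho$, and $\sigma$ is the zero-mean Gaussian state with the same covariance matrix. Thus $\Tr\{\sigma E(z)\}=e^{z^TVz/4}$. We assume that $\sigma$ is faithful, that is, $V+i\Omega>0$. The state $\rho_n$ is defined by
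\begin{equation}
\Tr\{\rho_nE(i\xi)\}=\left[\Tr\{\rho E(i\xi/\sqrt n)\}\right]^n,
\end{equation}
and it converges weakly to $\sigma$ \cite{CH71}. If $L(t)=\Tr\{\rho E(t)\}\in(0,\infty]$, then the moment generating function of $\rho_n$ is $L(t/\sqrt n)^n$.

All of our criteria are covariant under Gaussian unitaries. In the proofs we therefore take $\sigma$ in Williamson form, as a product of thermal states with symplectic eigenvalues $\nu_j>1$. For $\gamma\in(0,1]$ we abbreviate
\begin{equation}
Z_\gamma=\Tr\{\sigma^\gamma\},\qquad\omega=\sigma(\gamma)=\sigma^\gamma/Z_\gamma,\qquad U=V_{\sigma(\gamma)}.
\end{equation}
Then $\omega$ is thermal, with eigenvalues $\omega_k$ in the Fock basis $\{|k\rangle\}$. The matrix $U$ is diagonal, commutes with $\Omega$, and has entries $\coth(\gamma\operatorname{arcoth}\nu_j)$ \cite{SLW18}. These decrease strictly from $\infty$ to $\nu_j$ as $\gamma$ increases from $0$ to $1$.

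In infinite dimension, $Q_2(\rho\Vert\sigma)$ means $\sum_k\langle k|\rho^2|k\rangle/\langle k|\sigma|k\rangle$. For $\alpha\in(1,\infty]$ and $\gamma=1-1/\alpha$, the sandwiched quantity is \cite{J18,M23}
\begin{equation}
\widetilde D_\alpha(\rho\Vert\sigma)=\frac1\gamma\ln\frac{\Vert A\Vert_\alpha}{Z_\gamma}\qquad\text{if }\rho=\omega^{1/2}A\,\omega^{1/2}\text{ with }A\text{ bounded}, \label{eq:def}
\end{equation}
and it is $+\infty$ otherwise. Such an $A$ is unique and positive. The case $\alpha=\infty$ gives $D_{\max}$.

\section{Computations with displaced Gaussian states}
\label{sec:comp}

\subsection{Symbols and kernels}

Fix $\gamma\in(0,1]$. For $u,v\in\R^{2m}$ define
\begin{gather}
B=\tfrac12\sqrt{U^2-I},\qquad W_u=E(iB\Omega u),\qquad d\mu(u)=\frac{\det B}{(2\pi)^m}\,du,\\
z(u,v)=\tfrac12(u+v)+\tfrac i2U\Omega(v-u),\qquad g(\xi)=e^{-\xi^T(U-U^{-1})\xi/4}.
\end{gather}
The unitary $W_u$ shifts mean vectors by $Bu$, and it tends weakly to zero as $|u|\to\infty$. The map $(u,v)\mapsto z(u,v)$ is a real-linear bijection onto $\Cx^{2m}$.

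By \eqref{eq:BCH}, $\Vert E(z)\omega^{1/2}\Vert_2$ is locally bounded in $z$. Hence $E(z)\omega^{1/2}$ is an entire function with Hilbert--Schmidt values, and $\omega^{1/2}E(z)\omega^{1/2}$ is entire with trace-class values. To a bounded operator $A$ we attach an entire \emph{symbol} and a \emph{kernel},
\begin{equation}
f_A(z)=e^{-z^TUz/4}\Tr\{A\,\omega^{1/2}E(z)\omega^{1/2}\},\qquad K_A(u,v)=\langle e_u,Ae_v\rangle.
\end{equation}
Here $e_u=W_u\omega^{1/2}$ is a unit vector for the Hilbert--Schmidt inner product.

\begin{lemma}\label{lem:kernel}
With $z(u,v)=t+i\xi$, we have
\begin{equation}
K_A(u,v)=f_A(z(u,v))\,K_I(u,v),\qquad |K_I(u,v)|=g(\xi). \label{eq:kernel}
\end{equation}
In particular, $f_A(t)=\Tr\{AW_t\omega W_t^\dag\}$ for real $t$, and the symbol of $W_s^\dag AW_s$ is $f_A(s+\cdot)$.
\end{lemma}

\begin{proof}
Consider one mode, with $\omega\propto q^{\hat a^\dag\hat a}$, so that $U=\frac{1+q}{1-q}$ and $B=\frac{\sqrt q}{1-q}$. If $b=(v_1+iv_2)/\sqrt2$, then $v^T\hat x=b\hat a^\dag+\bar b\hat a$ and $i(\Omega v)^T\hat x=b\hat a^\dag-\bar b\hat a$. On coherent states we therefore have
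\begin{equation}
\omega^{-1/2}W_v\,\omega^{1/2}=\exp\left[B(q^{-1/2}b\hat a^\dag-q^{1/2}\bar b\hat a)\right]=E\left(\tfrac12v+\tfrac i2U\Omega v\right).
\end{equation}
In the same way, $\omega^{1/2}W_u^\dag\omega^{-1/2}=E(\frac12u-\frac i2U\Omega u)$. Both identities tensorize. By \eqref{eq:BCH}, $W_v\omega W_u^\dag$ is thus a scalar multiple of $\omega^{1/2}E(z)\omega^{1/2}$ with $z=z(u,v)$. Taking traces shows that the scalar is $K_I(u,v)e^{-z^TUz/4}$. Since $K_A(u,v)=\Tr\{AW_v\omega W_u^\dag\}$, the first equality follows. Also $|K_I(u,v)|=\exp[-(v-u)^TB^2U(v-u)/4]=g(\xi)$. Setting $u=v=t$ gives the formula for $f_A(t)$. This gives the last claim for real arguments, and hence for all arguments.
\end{proof}

\begin{proposition}\label{prop:norms}
Let $A$ be bounded.
\begin{enumerate}
\item[(a)] The integral operator on $L^2(\mu)$ with kernel $K_A$ has norm $\Vert A\Vert\Vert\omega\Vert$. Furthermore,
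\begin{equation}
\int|K_A(u,v)|^2d\mu(u)\le\Vert A\Vert^2,\qquad \Vert A\Vert_1\le C\int_{\Cx^{2m}}|f_A(z)|\,g(\xi)\,dz. \label{eq:norms}
\end{equation}
\item[(b)] On $\R^{2m}$ we have $|f_A|\le\Vert A\Vert$, and $f_A$ vanishes at infinity if $A$ is compact. If $A\ge0$ and $\alpha\ge1$, then $\int f_A^\alpha\,d\mu\le\Tr\{A^\alpha\}$, with equality for $\alpha=1$.
\item[(c)] If $A\ge0$, then $|K_A(u,v)|^2\le f_A(u)f_A(v)$. The inequality is strict if $A\ne0$ and $u\ne v$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For a Hilbert--Schmidt operator $X$, put $(JX)(u)=\langle e_u,X\rangle=\Tr\{W_u^\dag X\omega^{1/2}\}$. By the Plancherel theorem, $J$ is the map $X\mapsto X\omega^{1/2}$ followed by a unitary onto $L^2(\mu)$. The integral operator is $JAJ^\dag$, with $A$ acting by left multiplication. It is therefore unitarily equivalent to $X\mapsto AX\omega$, whose norm is $\Vert A\Vert\Vert\omega\Vert$. The first integral in \eqref{eq:norms} equals $\Vert JAe_v\Vert^2\le\Vert A\Vert^2$. Next, $J^\dag J=\int|e_u\rangle\langle e_u|\,d\mu(u)$ is right multiplication by $\omega$, so that
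\begin{equation}
\iint K_A(u,v)\,|e_u\rangle\langle e_v|\,d\mu(u)\,d\mu(v)
\end{equation}
is the map $X\mapsto AX\omega^2$. Its trace norm $\Vert A\Vert_1\Tr\{\omega^2\}$ is at most $\iint|K_A|\,d\mu\,d\mu$. Now use \eqref{eq:kernel}.

(b) The first sentence follows from Lemma~\ref{lem:kernel} and the weak convergence of $W_t$ to zero. The Plancherel theorem gives $\int W_t\omega W_t^\dag d\mu(t)=I$, which is the case $\alpha=1$. In general, Jensen's inequality gives $f_A^\alpha\le f_{A^\alpha}$.

(c) This is the Cauchy--Schwarz inequality for $A^{1/2}e_u$ and $A^{1/2}e_v$. Suppose that equality holds and $A\neq 0$. Since $\omega^{1/2}$ has dense range, $A^{1/2}W_u$ is then a multiple of $A^{1/2}W_v$. The range of $A^{1/2}$ thus consists of eigenvectors of $W_vW_u^\dag$. For $u\ne v$ this unitary is, up to a phase, the exponential of a quadrature, and it has no eigenvectors.
\end{proof}

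The next formula is of Hubbard--Stratonovich type. It expresses $\omega^{-1}$ as a Gaussian average of the operators $E(t)$.

\begin{proposition}\label{prop:trace}
Every positive trace-class operator $T$ satisfies
\begin{equation}
\sum_k\frac{\langle k|T|k\rangle}{\omega_k}=\int\Tr\{TE(t)\}\,e^{-t^TUt/4}\,d\mu(t).
\end{equation}
If this number is finite, then $T=\omega^{1/2}A\,\omega^{1/2}$ for a positive operator $A$ with that trace.
\end{proposition}

\begin{proof}
For $T=|k\rangle\langle k|$, apply Proposition~\ref{prop:norms}(b) to $A=T/\omega_k$. Monotone convergence extends the identity to diagonal $T$. Both $U$ and $\mu$ are invariant under phase rotations of the individual modes. By Tonelli's theorem, neither side changes when $T$ is averaged over these rotations, and the average is the diagonal part of $T$. If the sum is finite, then $T^{1/2}\omega^{-1/2}$ extends to a Hilbert--Schmidt operator $Y$, and we take $A=Y^\dag Y$.
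\end{proof}

\subsection{The kernel of $\rho_n$}

Define
\begin{equation}
\psi_\gamma(t)=L(t)\,e^{-t^TV_{\sigma(\gamma)}t/4},\qquad\psi^{(n)}_\gamma(t)=\psi_\gamma(t/\sqrt n)^n.
\end{equation}
We drop the subscript when $\gamma$ is fixed. We say that $A_n$ \emph{exists} if $\rho_n=\omega^{1/2}A_n\omega^{1/2}$ with $A_n$ bounded. In that case its symbol is $\psi^{(n)}$. By Proposition~\ref{prop:trace}, $A_n$ exists whenever $\psi^n$ is integrable, and then
\begin{equation}
\Tr\{A_n\}=n^m\int\psi^n\,d\mu. \label{eq:trAn}
\end{equation}

If some $A_n$ exists, then $\psi$ is bounded. If some $Q_2(\rho_n\Vert\sigma)$ is finite, then $\rho_n=\sigma^{1/2}Y$ with $Y$ Hilbert--Schmidt, and $L(t/\sqrt n)^n\le\Vert E(t)\sigma^{1/2}\Vert_2\Vert Y\Vert_2=e^{t^TVt/2}\Vert Y\Vert_2$. So the relative entropies that we study are infinite for every $n$ unless
\begin{equation}
L(t)\le Ce^{C|t|^2}. \label{eq:subg}
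\end{equation}
\emph{We assume \eqref{eq:subg} from now on.} Then $A_1$ exists for small $\gamma$. It follows that $E(z)\rho$ is trace class and that $L(z)=\Tr\{E(z)\rho\}$ is entire. The same is true with $\rho_n$ in place of $\rho$. We set
\begin{align}
V(t)&=2\nabla^2\ln L(t),\\
\Psi_\gamma(z)&=|L(z)|\exp\left[-\tfrac14t^TV_{\sigma(\gamma)}t+\tfrac14\xi^T\Omega^TV_{\sigma(\gamma)}^{-1}\Omega\,\xi\right]=|\psi_\gamma(z)|\,g(\xi).
\end{align}
Lemma~\ref{lem:kernel} and Proposition~\ref{prop:norms}(c) now give the following.

\begin{corollary}\label{cor:power}
Whenever $A_n$ exists,
\begin{equation}
|K_{A_n}(u,v)|=\Psi\left(z(u,v)/\sqrt n\right)^n. \label{eq:power}
\end{equation}
If $A_n$ exists for at least one $n$, then
\begin{equation}
\Psi(z(u,v))\le\sqrt{\psi(u)\psi(v)},\qquad\text{strictly if }u\ne v. \label{eq:CS}
\end{equation}
\end{corollary}

We also need the usual Edgeworth expansion. Near the origin, $\ln L(z)=z^TVz/4+\sum_{j\ge3}\kappa_j(z)$, where $\kappa_j$ is a real homogeneous polynomial of degree $j$. If $\rho\ne\sigma$, let $\ell\ge3$ be the least $j$ with $\kappa_j\ne0$. Put $h=\sum_{j\ge3}\epsilon^{j-2}\kappa_j(z)$. For $\epsilon|z|\le\delta$ with $\delta$ small, we have $|h|\le C\delta|z|^2$ and $|\partial_\epsilon^ih|\le C_i|z|^{i+2}$. Taylor's theorem for $e^h$ in the variable $\epsilon=n^{-1/2}$ gives, for each fixed $N\ge\ell-1$,
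\begin{equation}
\Big|L(z/\sqrt n)^ne^{-z^TVz/4}-1-\sum_{i=\ell-2}^{N-1}\frac{P_i(z)}{n^{i/2}}\Big|\le\frac{C(1+|z|)^{3N}}{n^{N/2}}e^{C\delta|z|^2}\qquad(|z|\le\delta\sqrt n). \label{eq:edge}
\end{equation}
The $P_i$ are real polynomials with $P_i(0)=0$ and $P_{\ell-2}=\kappa_\ell$, and $C$ does not depend on $\delta$.

\section{Petz--R\'enyi relative entropy of order two}
\label{sec:petz}

Let $M=(V+i\Omega)/2>0$, and let $\zeta$ be the Gaussian random vector in $\Cx^{2m}$ with density $C_Ve^{-z^\dag Mz}$. Define
\begin{equation}
\Phi(z)=|L(z)|^2\exp\left[-t^TVt+t^T\Omega\xi\right]=|\psi_1(z)|^2e^{-z^\dag Mz}.
\end{equation}

\begin{theorem}\label{thm:petz}
The quantity $D_2(\rho_n\Vert\sigma)$ is finite for some $n$ if and only if $\Phi^{n_0}$ is integrable on $\Cx^{2m}$ for some positive integer $n_0$. In that case $\frac1nD_2(\rho_n\Vert\sigma)\to\ln\max\Phi$, and
\begin{equation}
D_2(\rho_n\Vert\sigma)\to0\quad\Longleftrightarrow\quad\Phi(z)<1\text{ for all }z\in\Cx^{2m}\setminus\{0\}.
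\end{equation}
When this holds and $\rho\ne\sigma$, we have $n^{\ell-2}D_2(\rho_n\Vert\sigma)\to\Ex|\kappa_\ell(\zeta)|^2>0$.
\end{theorem}

\begin{proof}
Take $\gamma=1$. By the Plancherel theorem and \eqref{eq:BCH},
\begin{equation}
\Tr\{\rho_n^2E(2t)\}=\Vert E(t)\rho_n\Vert_2^2=\int|L(z/\sqrt n)|^{2n}\,e^{t^T\Omega\xi}\frac{d\xi}{(2\pi)^m}.
\end{equation}
Proposition~\ref{prop:trace} with $T=\rho_n^2$ now gives
\begin{equation}
Q_2(\rho_n\Vert\sigma)=C_V\,n^{2m}\int\Phi(z)^n\,dz=\Ex|\psi^{(n)}(\zeta)|^2. \label{eq:Q2}
\end{equation}
The prefactor depends only on $V$, and the case $\rho=\sigma$ identifies it as $C_V$. This proves the first assertion.

For any $z_0$ we can write $\Phi(z_0+w)=|F(w)|^2e^{-w^\dag Mw}$ with $F$ entire. The function $|F|^{2n}$ is subharmonic on complex lines. Averaging over $w\mapsto e^{i\theta}w$ therefore gives, for every $\delta>0$,
\begin{equation}
\int_{|w|<\delta}\Phi(z_0+w)^n\,dw\ge\Phi(z_0)^n\int_{|w|<\delta}e^{-nw^\dag Mw}\,dw. \label{eq:submean}
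\end{equation}
Taking $n=n_0$ shows that $\Phi$ vanishes at infinity. Letting $n\to\infty$ shows that every ball around $z_0$ contributes at least $(1-o(1))\Phi(z_0)^n$ to \eqref{eq:Q2}. Together with $\int\Phi^n\le(\max\Phi)^{n-n_0}\int\Phi^{n_0}$, this gives the growth rate. If $\Phi(z_0)\ge1$ for some $z_0\ne0$, then disjoint balls around $0$ and $z_0$ give $\liminf Q_2(\rho_n\Vert\sigma)\ge2$.

Finally, suppose that $\Phi<1$ away from the origin and that $\rho\ne\sigma$. By circular symmetry, $\Ex\,\psi^{(n)}(\zeta)=1$ for $n\ge n_0$, so that $Q_2(\rho_n\Vert\sigma)-1=\Ex|\psi^{(n)}(\zeta)-1|^2$. The event $|\zeta|>\delta\sqrt n$ contributes an exponentially small amount, because $\sup_{|z|\ge\delta}\Phi<1$ and $\Phi^{n_0}$ is integrable. On its complement we use \eqref{eq:edge} with $N=\ell-1$ and $\delta$ small. This yields $n^{\ell-2}(Q_2(\rho_n\Vert\sigma)-1)\to\Ex|\kappa_\ell(\zeta)|^2$.
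\end{proof}

\section{Sandwiched R\'enyi relative entropy}
\label{sec:sand}

Here only real arguments of $L$ matter, so that the criterion can be read off from homodyne statistics.

\begin{theorem}\label{thm:sand}
Let $\alpha\in(1,\infty)$ and $\gamma=(\alpha-1)/\alpha$. The quantity $\widetilde D_\alpha(\rho_n\Vert\sigma)$ is finite for some $n$ if and only if $\psi_\gamma^{n_0}$ is integrable on $\R^{2m}$ for some positive integer $n_0$. In that case the following statements hold.
\begin{enumerate}
\item[(a)] $\frac1n\widetilde D_\alpha(\rho_n\Vert\sigma)\to\frac1\gamma\ln\max_t\psi_\gamma(t)$.
\item[(b)] $\widetilde D_\alpha(\rho_n\Vert\sigma)\to0$ if and only if $\psi_\gamma(t)<1$ for all real $t\ne0$.
\item[(c)] Suppose that $\psi_\gamma\le1$, with equality exactly at $s_0=0,s_1,\dots,s_r$, and that $V(s_j)<V_{\sigma(\gamma)}$ for each $j$. Then $V(s_j)$ is the covariance matrix of a zero-mean Gaussian state $\tau_j$, and
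\begin{equation}
\lim_{n\to\infty}\widetilde Q_\alpha(\rho_n\Vert\sigma)=\sum_{j=0}^r\widetilde Q_\alpha(\tau_j\Vert\sigma). \label{eq:critical}
\end{equation}
\end{enumerate}
\end{theorem}

The condition $V(s_j)<V_{\sigma(\gamma)}$ says that the maximum at $s_j$ is nondegenerate. It is also the condition on covariance matrices under which Ref.~\onlinecite{SLW18} evaluates the Gaussian quasi-entropy.

\medskip
\begin{proof}
If $\widetilde D_\alpha(\rho_n\Vert\sigma)<\infty$, then Proposition~\ref{prop:norms}(b) shows that $\psi$ is bounded and that $\psi^{n\alpha}$ is integrable. Any integer $n_0\ge n\alpha$ will then do. Conversely, if $\psi^{n_0}$ is integrable, then $A_{n_0}$ is trace class. Hence $\psi$ vanishes at infinity, and $A_n$ is trace class for all $n\ge n_0$. We assume this for the rest of the proof.

(a) By Proposition~\ref{prop:norms}(b) and \eqref{eq:trAn},
\begin{equation}
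(\max\psi)^n\le\Vert A_n\Vert\le\Vert A_n\Vert_\alpha\le\Tr\{A_n\}\le Cn^m(\max\psi)^n.
\end{equation}
Now apply \eqref{eq:def}.

(c) Fix $n\ge n_0$ and put $s=\sqrt n\,s_j$. The positive operator $\omega^{1/2}W_s^\dag A_nW_s\omega^{1/2}$ has moment generating function $\psi^{(n)}(s+t)e^{t^TUt/4}$. It is therefore a state with covariance matrix $V(s_j)$, and so $\tau_j$ exists. Since $V(s_j)<U$, Proposition~\ref{prop:trace} gives $\tau_j=\omega^{1/2}G_j\omega^{1/2}$, where $G_j$ is trace class with symbol $f_j(z)=e^{-z^T(U-V(s_j))z/4}$. We claim that
\begin{equation}
\Big\Vert A_n-\sum_jW_{\sqrt n s_j}G_jW_{\sqrt n s_j}^\dag\Big\Vert_1\le C\int_{\Cx^{2m}}\Big|\psi^{(n)}(z)-\sum_jf_j(z-\sqrt n s_j)\Big|\,g(\xi)\,dz\longrightarrow0. \label{eq:bumps}
\end{equation}
The inequality is \eqref{eq:norms}. To prove the convergence, note that $|\psi^{(n)}(z)|g(\xi)=\Psi(z/\sqrt n)^n$. Also $|f_j(z)|g(\xi)\le e^{-c|z|^2}$, by Proposition~\ref{prop:norms}(c).

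By \eqref{eq:CS}, the function $\Psi$ vanishes at infinity, $\Psi^{2n_0}$ is integrable, and $\Psi<1$ except at the real points $s_j$. The strictness in \eqref{eq:CS} is needed here to exclude the points $z(s_i,s_j)$ with $i\ne j$. Thus, for each $\delta>0$, the region outside the balls $|z-\sqrt n s_j|\le\delta\sqrt n$ contributes an exponentially small amount to the integral.

For small $\delta$, nondegeneracy and \eqref{eq:CS} give $\Psi(s_j+w)\le e^{-c|w|^2}$ when $|w|\le\delta$. On the $j$th ball, $|\psi^{(n)}(z)|g(\xi)$ is therefore at most $e^{-c|z-\sqrt ns_j|^2}$, and the terms with $i\neq j$ are exponentially small. Taylor's theorem gives $\psi^{(n)}(\sqrt ns_j+w)\to f_j(w)$ for each $w$. Dominated convergence proves \eqref{eq:bumps}.

It remains to see that the $\alpha$-norm of the sum in \eqref{eq:bumps} tends to $(\sum_j\Vert G_j\Vert_\alpha^\alpha)^{1/\alpha}$. By approximation in trace norm, we may take each $G_j$ to have finite rank. The Gram matrix of all the displaced eigenvectors then tends to the identity, because $W_u\to0$ weakly. This proves \eqref{eq:critical}.

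(b) Sufficiency is the case $r=0$ of (c), since $V(0)=V<U$ and $\tau_0=\sigma$. For necessity, let $G_0=Z_\gamma\sigma^{1/\alpha}$, which has symbol $f_0(t)=e^{-t^T(U-V)t/4}$. If $\widetilde D_\alpha(\rho_n\Vert\sigma)\to0$, then $\Vert A_n\Vert_\alpha\to\Vert G_0\Vert_\alpha$. The Fock matrix elements of $A_n$ converge to those of $G_0$, so that $A_n\to G_0$ weakly in the Schatten class of order $\alpha$. That space is uniformly convex \cite{S05}, and hence $\Vert A_n-G_0\Vert_\alpha\to0$. By Proposition~\ref{prop:norms}(b), $\psi^{(n)}\to f_0$ uniformly on $\R^{2m}$. For $t\ne0$ we obtain $\psi(t)^n=f_0(\sqrt n\,t)+o(1)\to0$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\alpha\in(1,\infty)$ and $\rho\ne\sigma$. If $\widetilde D_\alpha(\rho_n\Vert\sigma)\to0$, then for all large $n$,
\begin{equation}
c\,n^{2-\ell}\le\widetilde D_\alpha(\rho_n\Vert\sigma)\le C\,n^{2-\ell}.
\end{equation}
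\end{theorem}

\begin{proof}
Choose a real $\xi$ with $\kappa_\ell(\xi)\ne0$. By \eqref{eq:edge}, $\Vert\rho_n-\sigma\Vert_1\ge|\Tr\{(\rho_n-\sigma)E(i\xi)\}|\ge cn^{1-\ell/2}$. Since $\widetilde D_\alpha$ dominates the relative entropy \cite{J18}, Pinsker's inequality gives the lower bound.

For the upper bound, let $B_1$ be the matrix $B$ for $\gamma=1$. Lemma~\ref{lem:kernel} gives
\begin{equation}
e^{-s^TVs/4}\Tr\{\sigma^{1/2}E(s)\sigma^{1/2}E(t)\}=e^{t^TB_1s+t^TVt/4}.
\end{equation}
Differentiate in $s$ at $s=0$. As $B_1$ is invertible, we obtain for each $P_i$ in \eqref{eq:edge} a Hermitian polynomial $Y_i$ in the quadratures with $\Tr\{\sigma^{1/2}Y_i\sigma^{1/2}E(t)\}=P_i(t)e^{t^TVt/4}$. In particular, $\Tr\{\sigma Y_i\}=0$. The operators $\sigma^aY_i\sigma^a$ are trace class for all $a>0$, and $Z_\gamma\sigma^{1/2\alpha}Y_i\sigma^{1/2\alpha}$ has symbol $P_if_0$.

Take $N=2(\ell-2)$ and $Y=\sum_{i=\ell-2}^{N-1}n^{-i/2}Y_i$. We apply \eqref{eq:norms}, using \eqref{eq:edge} for $|z|\le\delta\sqrt n$ and the exponential bound from the previous proof elsewhere. Since $|f_0(z)|g(\xi)\le e^{-c|z|^2}$, for small $\delta$ this gives
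\begin{equation}
\left\Vert A_n/Z_\gamma-\sigma^{1/2\alpha}(I+Y)\sigma^{1/2\alpha}\right\Vert_1=O(n^{2-\ell}).
\end{equation}
Let $p\ge\alpha$ be an even integer. H\"older's inequality and expansion of the $p$th power give
\begin{align}
\left\Vert\sigma^{1/2\alpha}(I+Y)\sigma^{1/2\alpha}\right\Vert_\alpha^p&\le\Tr\left\{\left(\sigma^{1/p}+\sigma^{1/2p}Y\sigma^{1/2p}\right)^p\right\}\\
&=1+p\Tr\{\sigma Y\}+O(n^{2-\ell}).
\end{align}
The linear term vanishes, so that $\Vert A_n\Vert_\alpha/Z_\gamma\le1+O(n^{2-\ell})$.
\end{proof}

\begin{corollary}\label{cor:critical}
Under the standing assumption \eqref{eq:subg}, define the critical order
\begin{equation}
\alpha_c=\sup\left\{\alpha>1: L(t)\le e^{t^TV_{\sigma(\gamma)}t/4}\text{ for all real }t\right\}\in(1,\infty].
\end{equation}
If $1<\alpha<\alpha_c$, then $\widetilde D_\alpha(\rho_n\Vert\sigma)=O(1/n)$. If $\alpha_c<\alpha<\infty$, then $\widetilde D_\alpha(\rho_n\Vert\sigma)\ge cn$ for large $n$, and the same lower bound holds for the outcome distributions of photon counting in the normal modes of $\sigma$.
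\end{corollary}

\begin{proof}
Since $\rho$ has zero mean, \eqref{eq:subg} implies $L(t)\le e^{C|t|^2}$, and so the set is not empty. For $\alpha<\alpha_c$, strict monotonicity of $U$ in $\gamma$ gives $\psi(t)\le e^{-c|t|^2}$, and the two theorems apply. For $\alpha>\alpha_c$, choose $t$ with $\psi(t)>1$. The R\'enyi relative entropy of the photon counts is $\widetilde D_\alpha(\bar\rho_n\Vert\sigma)$, where $\bar\rho_n$ is the average of $\rho_n$ over the phase rotations $R_\theta$. By \eqref{eq:def} and Proposition~\ref{prop:norms}(b), it is at least $\gamma^{-1}\ln[Z_\gamma^{-1}\int\psi(R_\theta t)^nd\theta]$, where $d\theta$ is the normalized Haar measure. This grows linearly by continuity of $\psi$. Data processing gives the bound for $\rho_n$.
\end{proof}

\section{Max-relative entropy}
\label{sec:max}

In this section $\gamma=1$, so that $\omega=\sigma$, $U=V$, and $D_{\max}(\rho_n\Vert\sigma)=\ln\Vert A_n\Vert$. The operator corresponding to $\sigma$ is now the identity, and we can no longer argue in trace norm.

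\begin{theorem}\label{thm:max}
We have $D_{\max}(\rho_n\Vert\sigma)\to0$ if and only if all of the following hold:
\begin{enumerate}
\item[(i)] $D_{\max}(\rho_n\Vert\sigma)<\infty$ for all large $n$;
\item[(ii)] $\psi_1(t)\le1$ for all real $t$;
\item[(iii)] $V(t_j)\to V$ for every real sequence with $\psi_1(t_j)\to1$;
\item[(iv)] $\xi_j\to0$ for every complex sequence with $\Psi_1(t_j+i\xi_j)\to1$.
\end{enumerate}
In particular, it suffices that $\psi_1(t)<1$ for $t\ne0$ and that some power of $\psi_1$ be integrable.
\end{theorem}

Conditions (i)--(iii) correspond to the classical conditions of Refs.~\onlinecite{BG24a,BG24b}. By \eqref{eq:power}, condition (iv) limits the coherence between separated points of phase space.

\medskip
\begin{proof}
\emph{Necessity.} Suppose that $\Vert A_n\Vert=1+\epsilon_n$ with $\epsilon_n\to0$. Condition (i) is clear, and (ii) follows from $\psi^n\le\Vert A_n\Vert$. Fix a large $n$ and let $H=(1+\epsilon_n)I-A_n$. Then $0\le H\le2I$ and $f_H=1+\epsilon_n-\psi^{(n)}$. For real $s$ and complex $w$ with $|w|\le1$, Lemma~\ref{lem:kernel} gives
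\begin{equation}
|f_H(s+w)|\le C\,\Vert W_s^\dag HW_s\sigma^{1/2}\Vert_2\,\Vert E(w)\sigma^{1/2}\Vert_2\le Cf_H(s)^{1/2}.
\end{equation}
By Cauchy's estimates, the first and second derivatives of $\psi^{(n)}$ at $s$ obey the same bound. Now let $\psi(t_j)\to1$. Then $f_H(\sqrt n\,t_j)\to\epsilon_n$, and
\begin{equation}
\tfrac12(V(t_j)-V)=\nabla^2\ln\psi(t_j)=(\nabla^2\ln\psi^{(n)})(\sqrt n\,t_j).
\end{equation}
Hence $\limsup_j\Vert V(t_j)-V\Vert\le C\sqrt{\epsilon_n}$. Letting $n\to\infty$ proves (iii).

Next let $\Psi(z_j)\to1$, with $z_j=z(u_j,v_j)$. By \eqref{eq:CS} and (ii), both $\psi(u_j)$ and $\psi(v_j)$ tend to $1$. Evaluate $K_{A_n}=(1+\epsilon_n)K_I-K_H$ at $(\sqrt n\,u_j,\sqrt n\,v_j)$, and bound $K_H$ by Proposition~\ref{prop:norms}(c). This gives
\begin{equation}
1\le(1+\epsilon_n)\liminf_jg(\xi_j)^n+\epsilon_n.
\end{equation}
Letting $n\to\infty$ forces $g(\xi_j)\to1$, which is (iv).

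\emph{Sufficiency.} By (i), (ii), and \eqref{eq:CS}, we have $\Psi\le1$. Thus $|\psi(z)|\le1/g(\xi)$, and each derivative of $\psi$ is bounded on the tube $|\xi|\le1$. Consequently, $\ln\psi$ is holomorphic and uniformly bounded on complex balls of a fixed radius around the real points at which $\psi\ge1/2$. We proceed in three steps.

\emph{Step 1.} We show that
\begin{equation}
\Psi(t+i\xi)\le\exp\left[-c\min\{|\xi|^2,1\}\right]. \label{eq:offdiag}
\end{equation}
Choose $\epsilon>0$ with $g(\xi)\le e^{-2\epsilon|\xi|^2}$. By (iii), there is $\eta\in(0,1/2)$ such that $\psi(t)>1-\eta$ implies $\Vert\nabla^2\ln\psi(t)\Vert\le\epsilon$. For such $t$ and small $\xi$, Taylor's theorem gives $\ln|\psi(t+i\xi)|\le\epsilon|\xi|^2/2+C|\xi|^3$, because the linear term is imaginary. For all other $t$ we have $|\psi(t+i\xi)|\le1-\eta+C|\xi|$. So there is $\delta>0$ such that $\Psi(t+i\xi)\le e^{-\epsilon|\xi|^2}$ for all $t$ and all $|\xi|\le\delta$. By (iv), the supremum of $\Psi$ over $|\xi|\ge\delta$ is less than $1$. This proves \eqref{eq:offdiag}.

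\emph{Step 2.} Define $\Delta_n(u,v)=K_{A_n}(u,v)-\psi^{(n)}(u)K_I(u,v)$. We show that $\Delta_n\to0$ uniformly on $|u-v|\le R$, for each $R$. Consider any sequence with $|u_n-v_n|\le R$. Passing to a subsequence, we may suppose that $\psi^{(n)}(u_n)\to a\in[0,1]$. If $a=0$, both terms of $\Delta_n(u_n,v_n)$ tend to zero, by Proposition~\ref{prop:norms}(c). If $a>0$, then $\psi(u_n/\sqrt n)\to1$. Taylor's theorem and (iii) then give
\begin{equation}
\ln\psi^{(n)}(u_n+w)=\ln a+b_n^Tw+o(1),
\end{equation}
locally uniformly in complex $w$, with real vectors $b_n$. The left side is nonpositive for real $w$. Taking $w$ parallel to $b_n$ and of length $T$ gives $T\limsup|b_n|\le\ln(1/a)$ for every $T$. Hence $b_n\to0$. Since $z(u_n,v_n)-u_n$ is bounded, $\psi^{(n)}(z(u_n,v_n))\to a$. By \eqref{eq:kernel}, $\Delta_n(u_n,v_n)\to0$.

\emph{Step 3.} Fix $n_0$ such that $A_{n_0}$ exists. We split the following integral according to whether $|\operatorname{Im}z(u,v)|\le\sqrt n$. On the first part we use \eqref{eq:power} and \eqref{eq:offdiag}. On the second we bound $n-2n_0$ of the factors in \eqref{eq:power} by $e^{-c}$, and we integrate the other $2n_0$ by means of the first inequality in \eqref{eq:norms}. The result is
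\begin{equation}
\sup_v\int_{|u-v|>R}|K_{A_n}(u,v)|\,d\mu(u)\le Ce^{-cR^2}+Cn^me^{-c(n-2n_0)}\Vert A_{n_0}\Vert^2.
\end{equation}
The corresponding integral of $|K_I|$ is at most $Ce^{-cR^2}$, and both moduli are symmetric in $u$ and $v$. With Step 2, this shows that $\sup_v\int|\Delta_n|\,d\mu(u)$ and $\sup_u\int|\Delta_n|\,d\mu(v)$ tend to zero. By the Schur test, the operator with kernel $\Delta_n$ tends to zero in norm. Since $0\le\psi^{(n)}\le1$, the operator with kernel $\psi^{(n)}(u)K_I(u,v)$ has norm at most $\Vert\sigma\Vert$. Proposition~\ref{prop:norms}(a) gives $\Vert A_n\Vert\le1+o(1)$, as required.

Under the hypotheses of the last sentence of the theorem, $A_n$ is trace class for large $n$ and $\psi$ vanishes at infinity. Then $\psi(t_j)\to1$ forces $t_j\to0$. This gives (iii), and also (iv) by \eqref{eq:CS}.
\end{proof}

\begin{proposition}\label{prop:counter}
There is a one-mode state that satisfies (i)--(iii) but not (iv). For this state, $\widetilde D_\alpha(\rho_n\Vert\sigma)\to0$ for every $\alpha\in(1,\infty)$, while $D_{\max}(\rho_n\Vert\sigma)$ is finite and does not tend to zero.
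\end{proposition}

\begin{proof}
Let $\sigma$ be thermal with $V=2I$. The operator
\begin{equation}
F_{a,b}=\sigma^{-1/2}\left[(a-b/2)|0\rangle\langle0|+(b/2)|1\rangle\langle1|\right]\sigma^{-1/2}
\end{equation}
is positive for $(a,b)$ near $(1,1)$, and its symbol is $(a+b|t|^2/4)e^{-|t|^2/4}$. Let $F=F_{1,1}$ have symbol $\phi$. Then $\phi(0)=1$ and $\phi(t)\le1-c\min\{|t|^4,1\}$.

For a large $\lambda$ and $k\ge1$, let $\Gamma_k$ consist of the four points $(\pm2^k\lambda,0)$ and $(0,\pm2^k\lambda)$. Set
\begin{equation}
\Gamma=\bigcup_{k\ge1}\Gamma_k,\qquad S_k=\sum_{s\in\Gamma_k}W_s,\qquad A'=\sum_{k\ge1}(1-2^{-k})S_kFS_k^\dag.
\end{equation}
The Gram matrix of the vectors $W_s|0\rangle,W_s|1\rangle$, $s\in\Gamma$, has uniformly summable rows, so that $A'$ is bounded. The kernel of $W_sFW_{s'}^\dag$ has modulus
\begin{equation}
|K_F(u-s,v-s')|\le\sqrt{\phi(u-s)\phi(v-s')}. \label{eq:cross}
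\end{equation}
By \eqref{eq:kernel}, it follows that $f_{A'}=O(e^{-c\lambda^2})$ on the complex ball of radius $2$. Here and below, constants do not depend on $\lambda$ or $k$. Also, $f_{A'}$ is invariant under a quarter turn. It is therefore even, and its Hessian at $0$ is a multiple of $I$. We can thus choose $a,b=1+O(e^{-c\lambda^2})$ so that the symbol $\psi$ of $A=F_{a,b}+A'$ is $1+O(|t|^4)$ at the origin. Then $\rho=\sigma^{1/2}A\sigma^{1/2}$ is a zero-mean state with covariance matrix $V$. From $\rho^{\otimes n}\le\Vert A\Vert^n\sigma^{\otimes n}$ we get $\rho_n\le\Vert A\Vert^n\sigma$, which is (i).

Given $t$, let $s$ be a nearest point of $\Gamma\cup\{0\}$. Every other point $s'$ of this set satisfies $|t-s'|\ge\frac14\max\{|s|,|s'|\}$. By \eqref{eq:cross},
\begin{equation}
\psi(t)=\begin{cases}(1-2^{-k})\phi(t-s)+O(e^{-c4^k\lambda^2}),&s\in\Gamma_k,\\ \phi(t)+O(e^{-c\lambda^2})\min\{|t|^4,1\},&s=0.\end{cases}
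\end{equation}
In the second case we also used Cauchy's estimates and the vanishing of $\psi-\phi$ to fourth order at $0$. For large $\lambda$ this proves (ii). It also shows that a sequence with $\psi(t_j)\to1$ has a subsequence along which either $t_j\to0$, or $t_j-s_j\to0$ with $s_j\in\Gamma$ and $|s_j|\to\infty$. In the latter case $\psi(s_j+\cdot)\to\phi$ on $\R^2$. These functions are uniformly bounded on complex balls, so that their derivatives converge too. Since $\nabla^2\ln\phi(0)=0$, condition (iii) holds.

Finally, \eqref{eq:cross} gives $\Psi(z(s,-s))=|K_A(s,-s)|\to1$ as $s\to\infty$ in $\Gamma$, the main term coming from $W_sFW_{-s}^\dag$. Thus (iv) fails. The remaining claims follow from Theorem~\ref{thm:max} and from Corollary~\ref{cor:critical}, since (ii) means that $\alpha_c=\infty$.
\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Fock states}

For $\rho=|k\rangle\langle k|$ with $k\ge1$ we have $V=(2k+1)I$. With $y=|t|^2/2$,
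\begin{equation}
\psi_1(t)=e^{-ky}\sum_{j=0}^k\binom kj\frac{y^j}{j!}.
\end{equation}
This function is integrable, and it is less than $1$ for $t\ne0$ because $\binom kj\le k^j$. Theorem~\ref{thm:max} gives $\rho_n\le(1+o(1))\sigma$. So no outcome of any measurement is more likely for $\rho_n$ than for the thermal state, up to a factor that tends to one.

\subsection{Mixtures of two coherent states}

Let $X$ be a bounded zero-mean random variable with variance $v>0$ and moment generating function $\Lambda$. Let $\rho$ be the vacuum displaced in position by $X$. Then $L(z)=e^{z^Tz/4}\Lambda(z_1)$ and $V=\operatorname{diag}(\nu^2,1)$, where $\nu=\sqrt{1+2v}$. Writing $\nu_\gamma=\coth(\gamma\operatorname{arcoth}\nu)$, we have $V_{\sigma(\gamma)}=(\nu_\gamma/\nu)V$ and
\begin{equation}
\psi_\gamma(t)=\Lambda(t_1)\exp\left[-\tfrac14(\nu\nu_\gamma-1)t_1^2-\tfrac14(\nu_\gamma/\nu-1)t_2^2\right].
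\end{equation}
This is integrable for $\gamma<1$. Let $v_*=\sup_{x\ne0}2x^{-2}\ln\Lambda(x)$. If $v_*>v$, the supremum is attained, and Theorem~\ref{thm:sand} gives
\begin{equation}
\widetilde D_\alpha(\rho_n\Vert\sigma)\to0\quad\Longleftrightarrow\quad1+2v_*<\nu\nu_\gamma. \label{eq:kick}
\end{equation}

Suppose that $X$ takes two values at distance $d$, the larger with probability $p<1/2$. Then $v=p(1-p)d^2$, and $v_*$ is the Kearns--Saul constant \cite{KS98}
\begin{equation}
v_*=\frac{(1-2p)\,d^2}{2\ln[(1-p)/p]}.
\end{equation}
To see this and to locate the contact points, consider $G(x)=\ln\Lambda(x)-v_*x^2/2$ with this value of $v_*$, and put $x_*=d^{-1}\ln[(1-p)/p]$. Then $G'(0)=G'(x_*)=0$ and $G''(x)=\frac14d^2\operatorname{sech}^2(d(x-x_*)/2)-v_*$. Thus $G$ is symmetric about $x_*$. The function $G''$ has at most two zeros, and by Rolle's theorem they lie in $(0,x_*)$ and $(x_*,2x_*)$. It follows that $G\le0$, with equality only at $0$ and $2x_*$, and that $G''=v-v_*<0$ at both points.

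The critical order is therefore given by
\begin{equation}
\frac{\alpha_c-1}{\alpha_c}=\frac{\operatorname{arcoth}[(1+2v_*)/\nu]}{\operatorname{arcoth}\nu}.
\end{equation}
At this order Theorem~\ref{thm:sand}(c) applies with $r=1$ and $\tau_0=\tau_1=\sigma$. Also $\ell=3$, since $\Ex X^3\neq0$. We conclude that $\widetilde D_\alpha(\rho_n\Vert\sigma)$ is of order $1/n$ for $1<\alpha<\alpha_c$, tends to $(\ln2)/(\alpha_c-1)$ for $\alpha=\alpha_c$, and is of order $n$ for $\alpha_c<\alpha<\infty$.

\subsection{Three different thresholds at order two}

Now let $X$ have a bounded density as well as bounded support, with $v_*>v$. Completing squares gives
\begin{equation}
\Phi(z)=|\Lambda(z_1)|^2\exp\left[-2vt_1^2-\tfrac12(t_2+\xi_1)^2-\tfrac12(\xi_2-t_1)^2\right].
\end{equation}
This function is integrable, by the classical Plancherel theorem in $\xi_1$. Moreover, $|\Lambda(z_1)|<\Lambda(t_1)$ for $\xi_1\neq0$. Each quadrature of $\rho$ is distributed as $X\cos\theta$ plus an independent normal variable of variance $1/2$, and so it has finite $D_2$ from its normal limit. Theorem~\ref{thm:petz}, the equivalence \eqref{eq:kick}, and the classical criterion \eqref{eq:BCG} now give, respectively,
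\begin{align}
D_2(\rho_n\Vert\sigma)\to0&\quad\Longleftrightarrow\quad v_*<2v,\\
\widetilde D_2(\rho_n\Vert\sigma)\to0&\quad\Longleftrightarrow\quad v_*<v+\sqrt{v^2+v/2},\\
\text{every quadrature converges in }D_2&\quad\Longleftrightarrow\quad v_*<2v+\tfrac12.
\end{align}

All of the resulting regimes occur. The ratio $\beta=v_*/v$ is invariant under rescaling of $X$, and it can be made larger than $2$. For example, mix the uniform laws on $[-1,1]$ and $[-\epsilon,\epsilon]$ with weights $\epsilon$ and $1-\epsilon$. For small $\epsilon$ this gives $v\le\epsilon$ and $v_*\ge c/\ln(1/\epsilon)$. Fix $\beta>2$ and rescale. The Petz quantity is then finite and grows linearly for every $v$. The sandwiched quantity tends to zero exactly when $v<1/[2\beta(\beta-2)]$, and all quadratures converge exactly when $v<1/[2(\beta-2)]$.

Furthermore, $\nu_\gamma-1\sim2(v/2)^\gamma$ as $v\to0$. By \eqref{eq:kick}, $\alpha_c\to\infty$ in this limit. Hence sandwiched convergence at a given finite order, however large, does not imply Petz convergence at order two, even when the Petz quantity is finite.

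\section{Conclusion}
\label{sec:concl}

For states with a faithful Gaussian limit, we have determined when the quantum central limit theorem holds in $\widetilde D_\alpha$ for $\alpha\in(1,\infty)$, in $D_{\max}$, and in $D_2$. The sandwiched threshold is set by the matrix $V_{\sigma(\gamma)}$, and Gaussian quasi-entropies give the limit at the threshold when the contact points are nondegenerate.

We have not found an exact criterion for Petz orders $\alpha>1$ other than two. The inequalities $D_{2-1/\alpha}\le\widetilde D_\alpha\le D_\alpha$ for $\alpha>1$ \cite{J18}, combined with Corollary~\ref{cor:critical}, give convergence for Petz orders between $1$ and $2-1/\alpha_c$ and divergence above $\alpha_c$. The range between these bounds is open. So is the precise behavior at $\alpha=\alpha_c$ when the maxima of $\psi_\gamma$ are degenerate, as happens for phase-invariant states with a nonzero contact point.

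\end{document}
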